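\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}

\title{Exact Bayes Error Rates in the Coalescent from Lineage Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genealogies carry a limited amount of information about past population size. Johndrow and Palacios quantified this limit by computing the probability that an optimal classifier distinguishes two size histories that differ on one time interval. They treated pairs of individuals at any number of independent loci, and three individuals at one locus. We give a short common proof. The optimal rule compares the number of coalescences in the interval with the time that pairs of lineages spend there, and the pairwise formulas follow at once. A change of rate in the likelihood then gives the joint law of these two statistics from the law of the count alone. This replaces the region-by-region integration of the original proof and yields a finite formula for every number of individuals and loci. It also corrects two of the three cases in the formula stated for three individuals.
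\end{abstract}

\section{Introduction}

The times at which sampled lineages find common ancestors record how the effective size of a population has changed. They underlie reconstructions of events such as the out-of-Africa bottleneck \cite{LD}. Before attempting such a reconstruction, one would like to know whether two candidate histories could be told apart even if these times were observed without error.

Kim et al.\ \cite{KMRR} posed this question for two histories that differ on one interval, and used the Hellinger distance to bound the success probability of any classifier. Johndrow and Palacios \cite{JP} replaced the bound by an exact expression. Their main result comes in three statements: one pair of individuals (their Theorem 3.1), $J$ independent pairs (Theorem 3.2), and one genealogy of three individuals (Theorem 5.1). Each has its own proof, which sorts the coalescent times by their position relative to the interval. For three individuals this leads to twelve double integrals.

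Here we derive all three statements from one factorization of the likelihood, which we use twice. It identifies the optimal rule, and it converts the classical distribution of the number of coalescences into the error rates of that rule. No integral over coalescent times has to be evaluated, and the argument is the same for every sample size. The factorization is standard, and the mixture formula it leads to goes back to Bartholomew's work on life testing \cite{B}. Section \ref{sec:compare} describes these sources and the corrections to \cite{JP}.

\section{The coalescent model}

We observe the coalescent times of $J\ge1$ independent genealogies, each of $n\ge2$ individuals sampled at time $0$. The effective population size $N(t)$ is positive, and $\Lambda(t)=\int_0^t du/N(u)$ is finite for finite $t$. In each genealogy the number of lineages $A(t)$ falls from $m$ to $m-1$ at rate $C_m/N(t)$, where $C_m=\binom m2$ \cite{K,SH}. The coalescent times $x_{n-1}<\dots<x_1$ of one genealogy have density
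\begin{equation}\label{eq:lik}
\Bigl(\prod_{m=2}^n\frac{C_m}{N(x_{m-1})}\Bigr)
\exp\Bigl\{-\int_0^\infty\frac{C_{A(t)}}{N(t)}\,dt\Bigr\}.
\end{equation}
If $\Lambda(\infty)<\infty$, some times may be infinite. In that case we omit their factors from the product and add a unit mass at $\infty$ to Lebesgue measure.

Over a period on which $\Lambda$ increases by $\tau$, the probability of passing from $m$ lineages to $i$ is a polynomial in $y=e^{-\tau}$ \cite{T}:
\begin{equation}\label{eq:g}
g_{mi}(y)=C_{i+1}\cdots C_m\sum_{q=i}^m y^{C_q}
\prod_{\substack{i\le q'\le m\\ q'\ne q}}\frac1{C_{q'}-C_q}.
\end{equation}
Indeed, the holding times on the $\Lambda$ scale are independent exponentials, so this probability has Laplace transform $C_{i+1}\cdots C_m/\prod_{q=i}^m(s+C_q)$ in $\tau$, and partial fractions give \eqref{eq:g}. For three individuals,
\begin{equation}\label{eq:g3}
g_{33}(y)=y^3,\qquad g_{32}(y)=\tfrac32(y-y^3),\qquad
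g_{31}(y)=1-\tfrac32y+\tfrac12y^3 .
\end{equation}

\section{Bayes error rates for a change on one interval}

Fix $T\ge0$ and $S,N_0,a,b>0$, and let $I=[T,T+S)$. The hypotheses
\begin{equation}\label{eq:hyp}
H_1: N=aN_0\ \text{ on } I,\qquad H_2: N=bN_0\ \text{ on } I
\end{equation}
share an arbitrary trajectory outside $I$, and each has prior probability $1/2$. Let $\Pi_{n,J}$ be the probability that the Bayes classifier is correct, so that $1-\Pi_{n,J}$ is the Bayes error rate. If $a=b$, then $\Pi_{n,J}=1/2$. Otherwise we label the hypotheses so that $a>b$, and put
\[
\alpha=\frac1{aN_0},\qquad \beta=\frac1{bN_0},\qquad
\delta=\frac{\log(\beta/\alpha)}{\beta-\alpha}=\frac{abN_0}{a-b}\log\frac ab,
\qquad p=e^{-\Lambda(T)}.
\]

For \emph{every} $\lambda>0$, let $\P_\lambda$ be the law of the data when $N=1/\lambda$ on $I$. Thus $H_1$ and $H_2$ correspond to $\P_\alpha$ and $\P_\beta$. With $A_j$ the lineage count at locus $j$, define
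\[
K=\text{total number of coalescences in } I,\qquad
V=\sum_{j=1}^J\int_I C_{A_j(t)}\,dt .
\]
Collecting the factors of \eqref{eq:lik} that involve $\lambda$ shows that $\P_\lambda$ has density
\begin{equation}\label{eq:factor}
f_\lambda=h\,\lambda^Ke^{-\lambda V},
\end{equation}
where the function $h$ does not depend on $\lambda$. The log Bayes factor is therefore $\log(f_\alpha/f_\beta)=(\beta-\alpha)(V-K\delta)$.

A rule that selects $H_1$ with probability $\phi(x)$ is correct with probability $\frac12+\frac12\int\phi\,(f_\alpha-f_\beta)$. This is largest when $\phi$ is the indicator of $\{f_\alpha\ge f_\beta\}$, and it does not depend on how ties are broken. Hence, for all $n$ and $J$,
\begin{equation}\label{eq:Q}
\Pi_{n,J}=\tfrac12+\tfrac12\{Q(\alpha)-Q(\beta)\},
\qquad Q(\lambda)=\P_\lambda(V\ge K\delta).
\end{equation}
Each theorem below evaluates the single function $Q$; the appendices contain the proofs. We begin with the two pairwise results of Johndrow and Palacios.

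\begin{theorem}[{\cite[Theorem 3.1]{JP}}]\label{thm:one}
For problem \eqref{eq:hyp} with one pairwise coalescent time,
\[
\Pi_{2,1}=\frac12+\frac12e^{-\Lambda(T)}
\Bigl(e^{-\frac{\delta\wedge S}{(a\vee b)N_0}}-e^{-\frac{\delta\wedge S}{(a\wedge b)N_0}}\Bigr).
\]
\end{theorem}

For $J$ pairs, let the multinomial vector $L=(L_1,L_2,L_3)$ count the coalescent times before, in, and after $I$. Under $\P_\lambda$, let $W^*(k)$ denote a sum of $k$ independent exponential variables of rate $\lambda$, each conditioned to be less than $S$.

\begin{theorem}[{\cite[Theorem 3.2]{JP}}]\label{thm:J}
For problem \eqref{eq:hyp} with $a>b$ and $J$ independent pairwise coalescent times,
\begin{align*}
\Pi_{2,J}=\frac12\P_\alpha(L_2=0)
&+\frac12\sum_{\ell:\,\ell_2>0}\P_\alpha(L=\ell)\,
\P_\alpha[W^*(\ell_2)>\ell_2\delta-\ell_3S]\\
&+\frac12\sum_{\ell:\,\ell_2>0}\P_\beta(L=\ell)\,
\P_\beta[W^*(\ell_2)<\ell_2\delta-\ell_3S],
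\end{align*}
where $\ell$ runs over triples of nonnegative integers with sum $J$.
\end{theorem}

\section{Increasing the number of samples and loci}

The law of $K$ is easy to write down for any $n$ and $J$. A locus with $m$ lineages at time $T$ and $i$ at time $T+S$ contributes $m-i$ to $K$. Define coefficients $w_{kr}$ by
\begin{equation}\label{eq:w}
\sum_{k,r}w_{kr}\,z^ky^r=
\Bigl(\sum_{1\le i\le m\le n}g_{nm}(p)\,g_{mi}(y)\,z^{m-i}\Bigr)^J .
\end{equation}
At $y=e^{-\lambda S}$ the right side is $\E_\lambda z^K$, by the Markov property and independence of loci. So
\begin{equation}\label{eq:count}
\P_\lambda(K=k)=\sum_r w_{kr}\,e^{-\lambda rS}\qquad\text{for every }\lambda>0,
\end{equation}
with coefficients that do not depend on $\lambda$.

To obtain $Q$, it is enough to replace each exponential in \eqref{eq:count} by a gamma tail. Let $G_k$ be a sum of $k$ independent exponential variables of rate $\lambda$, with $G_0=0$. For $t\ge0$ set
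\[
\psi_k(t)=e^{-\lambda t}\,\P(t+G_k\ge k\delta),
\]
suppressing the dependence on $\lambda$. Explicitly, $\psi_0(t)=e^{-\lambda t}$, and for $k\ge1$,
\begin{equation}\label{eq:psi}
\psi_k(t)=e^{-\lambda(t\vee k\delta)}\sum_{i=0}^{k-1}
\frac{\{\lambda(k\delta-t)_+\}^i}{i!},
\end{equation}
where $u_+=u\vee0$ and $0^0=1$.

\begin{theorem}\label{thm:all}
For problem \eqref{eq:hyp} with $a>b$, any $n\ge2$ and any $J\ge1$, the success probability is given by \eqref{eq:Q} with
\[
Q(\lambda)=\sum_{k,r}w_{kr}\,\psi_k(rS).
\]
\end{theorem}

The sum runs over $0\le k\le J(n-1)$ and $0\le r\le JC_n$, so it has $O(J^2n^3)$ terms. For $n=2$ the right side of \eqref{eq:w} is $\{1-p+py+p(1-y)z\}^J$. This gives a finite closed form for the quantity in Theorem \ref{thm:J}, which was evaluated by Monte Carlo in \cite{JP}.

We next state the case $n=3$, $J=1$ in the form used in \cite{JP}. For a function $u$ of $\lambda$, write $\Delta[u]=u(\alpha)-u(\beta)$.

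\begin{theorem}[{\cite[Theorem 5.1]{JP}}, corrected]\label{thm:three}
For problem \eqref{eq:hyp} with $a>b$ and one genealogy of three individuals, $\Pi_{3,1}=\frac12+\frac14e^{-3\Lambda(T)}\xi$, where
\[
\xi=3\bigl(e^{2\Lambda(T)}-1\bigr)\Delta\bigl[e^{-\lambda(\delta\wedge S)}\bigr]
+3\Delta\bigl[e^{-\lambda M}\bigr]+\Delta[R].
\]
Here $M=S+2\bigl(0\vee(\frac{\delta-S}2\wedge S)\bigr)=(S\vee\delta)\wedge3S$, and
\[
R(\lambda)=\begin{cases}
-e^{-3\lambda S}, & S\le\frac23\delta,\\[2pt]
-e^{-2\lambda\delta}\{1+\lambda(2\delta-3S)\}, & \frac23\delta\le S\le2\delta,\\[2pt]
2e^{-2\lambda\delta}(1+2\lambda\delta)-3e^{-\lambda S}, & S\ge2\delta.
\end{cases}
\]
\end{theorem}

\section{Proportional histories}

Equation \eqref{eq:Q} also covers histories that differ by a constant factor at all times. For $n=2$, the next statement gives Theorems 7.1 and 7.2 of \cite{JP}, where the divergence condition is implicit.

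\begin{theorem}\label{thm:prop}
Let $H_1:N=N_1$ and $H_2:N=cN_1$ be equally likely, where $0<c<1$ and $\int_0^\infty dt/N_1(t)=\infty$. With $d=J(n-1)$, the Bayes classifier is correct with probability
\[
\frac12+\frac1{2\Gamma(d)}\Bigl\{
\gamma\Bigl(d,\frac{d\log(1/c)}{1-c}\Bigr)
-\gamma\Bigl(d,\frac{dc\log(1/c)}{1-c}\Bigr)\Bigr\},
\]
where $\gamma(d,x)=\int_0^xu^{d-1}e^{-u}\,du$.
\end{theorem}

\section{Comparison with earlier results}\label{sec:compare}

\paragraph{The original proofs.}
Johndrow and Palacios use the same likelihood ratio rule, and for pairs their Appendix B reaches the comparison of $V$ with $K\delta$ in other notation. For pairs, our saving comes from \eqref{eq:factor} and \eqref{eq:Q}, which remove the piecewise densities, the accounting for ties and the separate calculations under the two hypotheses. The larger saving is for $n=3$. Their Appendix C computes the Bayes factor on six regions, integrates over each under both hypotheses, and subdivides one region by solving systems of linear inequalities. They observe that the number of such cases grows exponentially with $n$. The identity \eqref{eq:tilt} below replaces this calculation for every $n$.

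\paragraph{Corrections.}
These remarks concern the arXiv text of \cite{JP}; we have not compared it with the journal version. Its Theorems 3.2 and 5.1 need the labelling $a>b$, which their proofs use. Its Theorem 5.1 agrees with our Theorem \ref{thm:three} when $\frac23\delta<S<2\delta$, but cannot hold as stated in the other two ranges. To see this, take $T=0$ and $N_0=b=1$.
\begin{itemize}
\item For $S<\frac23\delta$, the stated formula has $0$ in place of $\Delta[R]$. With $a=100$ and $S=1$ we have $\delta>3$, and it gives the probability $\frac12+\frac34(e^{-0.03}-e^{-3})\approx1.19$. The correct value is $\frac12+\frac12(e^{-0.03}-e^{-3})\approx0.96$.
\item For $S>2\delta$, take $S=3$ and let $a\downarrow1$, so that $\delta\to1$. The stated $\xi$ tends to $7e^{-2}-16e^{-5}\approx0.84$. The two hypotheses coincide in this limit, so $\xi$ must tend to $0$.
\end{itemize}

\paragraph{Sources of the method.}
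The factorization \eqref{eq:factor} is the usual likelihood for a piecewise constant history; see, for example, \cite{PP}. The step to \eqref{eq:Q} is the Neyman--Pearson argument.

In life testing, $K$ and $V$ are the number of failures and the total time on test. Bartholomew \cite{B} used moment generating functions to express the law of $V/K$, for censored exponential lifetimes, as a signed mixture of shifted gamma laws; see also \cite[Section 3]{BCI}. His setting is our case $n=2$, $T=0$, and the mixture \eqref{eq:mix} in that case is due to him. Related formulas are known for more general sequences of failure rates \cite{BCG,CCB,CB}.

Computing a Laplace transform by shifting the parameter is also a standard device for exponential families. What we add is its combination with the lineage count probabilities \eqref{eq:g}, which supplies the transform without any integration over genealogies.

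\section{Discussion}

For histories that differ on one interval, the exact limit of inference is determined by the distribution of the number of coalescences in that interval, viewed as a function of the coalescence rate. The trajectory outside the interval enters only through $\Lambda(T)$. Ancient samples taken at a common time $t_0\le T$ are therefore covered by replacing $\Lambda(T)$ with $\Lambda(T)-\Lambda(t_0)$.

The weights $w_{kr}$ have both signs, so numerical work with large $n$ or $J$ may require extended precision. Independence of loci is used in \eqref{eq:factor} and \eqref{eq:w}, and we make no claim about the sequentially Markov models that \cite{JP} studies by simulation.

\appendix

\section{Proof of Theorem \ref{thm:one}}

The inequality $V<K\delta$ requires the coalescent time $X$ to lie in $I$, and then $K=1$ and $V=X-T$. So it holds exactly when $T\le X<T+(\delta\wedge S)$, and
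\begin{equation}\label{eq:pair}
Q(\lambda)=1-p+p\,e^{-\lambda(\delta\wedge S)}.
\end{equation}
Substituting in \eqref{eq:Q} proves the theorem for $a>b$. Both sides of the stated formula are symmetric in $a$ and $b$. \qed

\section{Proof of Theorem \ref{thm:J}}

Let $X^1,\dots,X^J$ be the coalescent times. Then $K=L_2$ and $V=W+L_3S$, where $W=\sum_{j:X^j\in I}(X^j-T)$. Given which times fall before, in and after $I$, the summands of $W$ are independent with density proportional to $e^{-\lambda x}$ on $[0,S)$. Thus, given $L=\ell$, the sum $W$ has the law of $W^*(\ell_2)$.

If $\ell_2=0$, the inequality $V\ge K\delta$ always holds. If $\ell_2>0$, it reads $W\ge\ell_2\delta-\ell_3S$, and equality has probability zero. The theorem follows by conditioning on $L$ in \eqref{eq:Q}, written as
\[
\Pi_{2,J}=\tfrac12\P_\alpha(V\ge K\delta)+\tfrac12\P_\beta(V<K\delta).
\]
\qed

\section{Proof of Theorem \ref{thm:all}}

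Let $s\ge0$. By \eqref{eq:factor}, on the event $\{K=k\}$ we have $e^{-sV}f_\lambda=\bigl(\frac{\lambda}{\lambda+s}\bigr)^kf_{\lambda+s}$. Integrate over this event and apply \eqref{eq:count} at rate $\lambda+s$. Since $\E e^{-sG_k}=\bigl(\frac{\lambda}{\lambda+s}\bigr)^k$, we get
\begin{equation}\label{eq:tilt}
\E_\lambda\bigl[e^{-sV};K=k\bigr]
=\Bigl(\frac\lambda{\lambda+s}\Bigr)^k\P_{\lambda+s}(K=k)
=\sum_rw_{kr}\,e^{-\lambda rS}\;\E e^{-s(rS+G_k)} .
\end{equation}
A finite signed measure on $[0,\infty)$ is determined by its Laplace transform: the values at $s=0,1,2,\dots$ are the moments of its image under $v\mapsto e^{-v}$, and polynomials are dense in $C[0,1]$. Hence, for every Borel set $B$,
\begin{equation}\label{eq:mix}
\P_\lambda(V\in B,\,K=k)=\sum_rw_{kr}\,e^{-\lambda rS}\,\P(rS+G_k\in B).
\end{equation}
Take $B=[k\delta,\infty)$ and sum over $k$. \qed

\section{Proof of Theorem \ref{thm:three}}

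Let $Q_m$ be the function $Q$ for one genealogy of $m$ individuals with $T=0$. Then $Q_1=1$, and $Q_2=e^{-\lambda(\delta\wedge S)}$ by \eqref{eq:pair}. Conditioning on $A(T)$ gives $Q=\sum_mg_{3m}(p)Q_m$, so \eqref{eq:g3} and \eqref{eq:Q} yield
\[
\Pi_{3,1}=\tfrac12+\tfrac14p^3\bigl\{3(p^{-2}-1)\Delta[Q_2]+\Delta[2Q_3]\bigr\}.
\]
When $T=0$, the three polynomials in \eqref{eq:g3} are the probabilities of $K=0,1,2$. Theorem \ref{thm:all} replaces $y^r$ by $\psi_k(rS)$ in each:
\[
2Q_3=2e^{-3\lambda S}
+3\bigl(e^{-\lambda(S\vee\delta)}-e^{-\lambda(3S\vee\delta)}\bigr)
+2\psi_2(0)-3\psi_2(S)+\psi_2(3S).
\]
The numbers $S\vee\delta$ and $3S$ have minimum $M$ and maximum $3S\vee\delta$, so the difference in parentheses equals $e^{-\lambda M}-e^{-3\lambda S}$. Therefore
\[
2Q_3-3e^{-\lambda M}=2\psi_2(0)-3\psi_2(S)+\psi_2(3S)-e^{-3\lambda S}.
\]
By \eqref{eq:psi}, $\psi_2(t)$ equals $e^{-2\lambda\delta}\{1+\lambda(2\delta-t)\}$ for $t\le2\delta$, and $e^{-\lambda t}$ for $t\ge2\delta$. If $3S\le2\delta$, the first three terms on the right cancel, because $\psi_2$ is affine on $[0,2\delta]$. This gives the first line of $R$. If $3S\ge2\delta$, the last two terms cancel. What remains, $2\psi_2(0)-3\psi_2(S)$, is the second line of $R$ when $S\le2\delta$ and the third when $S\ge2\delta$. \qed

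\section{Proof of Theorem \ref{thm:prop}}

Apply the bijection $t\mapsto\int_0^tdu/N_1(u)$ of $[0,\infty)$ to all coalescent times. The population sizes become the constants $1$ and $c$. The derivation of \eqref{eq:Q} then applies with $I=[0,\infty)$, $\alpha=1$, $\beta=1/c$ and $\delta=c\log(1/c)/(1-c)$.

Now $K=d$ almost surely. Each holding time, multiplied by its factor $C_m$, is exponential with rate $\lambda$, and $V$ is the sum of these $d$ independent variables. Hence $Q(\lambda)=1-\gamma(d,\lambda d\delta)/\Gamma(d)$, and \eqref{eq:Q} gives the result. \qed

\end{document}
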